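\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\half}{\tfrac12}
\newcommand{\ph}{\widehat{p}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}

\title{A Short Regret Analysis for\\ Online Classification with Paid Stochastic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

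\begin{document}
\maketitle

\begin{abstract}
We revisit online classification with $K$ stochastic experts whose accuracies are unknown Lipschitz functions of what they are paid. Van der Hoeven, Pike-Burke, Qiu, and Cesa-Bianchi proved that their algorithm LCB-GAPTRON has regret $\cO\big(K^2(\ln T)\sqrt T\big)$ over $T$ rounds. We give a short proof of this theorem, for the same algorithm and parameters. We compute the mistake probability as though the estimated accuracies were exact, and we transfer the result to the true accuracies by the data-processing inequality. The only other result we import is Chernoff's bound. The proof also shows that a different tuning reduces $K^2$ to $K^{3/4}$, and that changing one more constant in the algorithm gives regret of order $KT^{1/3}$, both up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the model of paid expert advice of \citet{source}. In each of $T$ rounds, a learner pays $K$ experts, collects their guesses of a binary label, and combines the guesses into a prediction. When expert $j$ is paid $c\in[0,1]$, its guess is correct with probability $p_j(c)$. The \emph{productivity functions} $p_j$ are unknown, so the learner must find out both what to pay and whom to trust.

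A mistake costs $1$ and a unit of payment costs $\lambda>0$. For a payment vector $\bc\in[0,1]^K$, write $|\bc|=\sum_j c_j$ and $\bp(\bc)=\big(p_1(c_1),\dots,p_K(c_K)\big)$. The benchmark is built from the exponential bound on the error of a weighted majority vote:
\[
\Phi(\bv)=\exp\Big(-2\sum_{j=1}^K\big(v_j-\half\big)^2\Big),
\qquad
\OPT=\min_{\bc\in[0,1]^K}\big\{\Phi(\bp(\bc))+\lambda|\bc|\big\}.
\]
With labels $y_t$, predictions $\yh_t$, and payments $\bc_t$, the regret is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T\Big(\PP(\yh_t\ne y_t)+\lambda\,\E|\bc_t|\Big)-T\,\OPT .
\end{equation}

Their algorithm, LCB-GAPTRON, weights each expert by its estimated log-odds. The difficulty is that these weights are unstable when an estimate is close to $0$ or $1$. The original proof bounds the mistake probability by the expected exponential loss under the \emph{true} accuracies. This is a product of $K$ factors, each of which is then controlled to relative error $\cO(1/K)$. That requires the empirical Bernstein inequality and a cutoff, proportional to $K^2$, that keeps the estimates away from the boundary. Rounds in which the cutoff is crossed get a separate regret analysis. Two further comparisons lead from the estimated accuracies to the true ones, and from those to the optimistic ones.

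We reverse the order of the first two operations. We use the exponential loss only under the \emph{estimated} accuracies, where its expectation has a closed form. We then perturb the mistake probability itself. Since this is the probability of an event, the data-processing inequality controls it however large the weights are, and whichever rule produced the prediction. The factor-by-factor estimate disappears, and the cutoff rounds are covered by the same inequality. One comparison of $\Phi$ replaces two, and Chernoff's bound replaces the empirical Bernstein inequality. We recover the following result, whose explicit form is Theorem~\ref{th:main}.

\begin{theorem}[\citealp{source}]\label{th:intro}
Fix $\lambda>0$ and $L\ge0$, and let the productivity functions be $L$-Lipschitz. For all $K\ge1$ and $T\ge2$, LCB-GAPTRON with the parameters~\eqref{eq:params} and a suitable uniform grid of payments has regret $R_T=\cO\big(K^2(\ln T)\sqrt T\big)$.
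\end{theorem}

The new proof works for every positive cutoff. Section~\ref{sec:alt} uses this to settle two questions from the original paper, on the dependence on $K$ and on $T$.

\subsection{Related Work}

The model, the algorithm, and Theorem~\ref{th:intro} are due to \citet{source}, and we know of no other proof of the theorem. We keep their optimism and discretization arguments. We also keep their central idea: randomizing the prediction saves a factor $\half$, which can be spent to make the estimation errors enter quadratically. The randomization goes back to \citet{gaptron} and \citet{beyond}. Later work on paid features treats linear regression \citep{merlis} and logistic regression \citep{kim}, with other losses and benchmarks.

Log-odds voting with known accuracies is classical \citep{nitzan}. Its exponential loss is computed as in the analysis of AdaBoost \citep{boosting}, and \citet{avital} give sharp bounds on its error. The closest precedent for our argument is \citet[proof of Theorem~10]{berend}. In an offline setting without payments, they evaluate the plug-in vote under the empirical product distribution and return to the true one through total variation. With $n_j$ samples of expert $j$ this costs order $\sum_j n_j^{-1/2}$, which here would give only a $T^{2/3}$ rate. We make the return trip with relative entropy. This costs a factor $\tfrac32$ and, up to a logarithm, an additive $\sum_j n_j^{-1}$.

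Changes of measure that trade a constant factor for a faster additive term are well known. They appear in PAC-Bayesian bounds \citep{mcallester}, in first-order bounds for plug-in classifiers \citep{fk}, and in interactive decision making \citep[Lemma~A.11]{dec}. We use data processing in the form that \citet{gms} use for bandit lower bounds.

\section{Preliminaries}\label{sec:prelim}

The labels $y_1,y_2,\ldots\in\{-1,1\}$ are an arbitrary fixed sequence, and $\cF_t$ denotes the history before round $t$. The learner chooses $\bc_t$, receives advice $Z_{t,1},\dots,Z_{t,K}\in\{-1,1\}$, predicts $\yh_t$, and sees $y_t$. Given $\cF_t$ and $\bc_t$, the events $\{Z_{t,j}=y_t\}$ are independent, with probabilities $p_j(c_{t,j})$.

For a set $\cC\subset[0,1]$ of $N$ payments, let $\OPT_\cC$ be the minimum of $\Phi(\bp(\bc))+\lambda|\bc|$ over $\cC^K$. Let $R_T(\cC)$ be the regret~\eqref{eq:regret} with $\OPT_\cC$ in place of $\OPT$. The Euclidean norm is written $\|\cdot\|$.

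We use two textbook facts about $\kl(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. The first is \emph{Chernoff's bound} \citep[Chapter~10]{ls}: the mean $\bar X$ of $n$ independent Bernoulli$(b)$ variables satisfies
\begin{equation}\label{eq:chernoff}
\PP\big(\kl(\bar X,b)>d\big)\le 2e^{-nd}\qquad\text{for all } d\ge0 .
\end{equation}
The second is the \emph{data-processing inequality} \citep[Lemma~1]{gms}, applied to product measures. If $\E_{\bv}$ is the expectation over $K$ independent bits with means $v_1,\dots,v_K$, then
\begin{equation}\label{eq:dp}
\kl\big(\E_{\bv}f,\ \E_{\bv'}f\big)\le\sum_{j=1}^K\kl(v_j,v_j')
\qquad\text{for all } f:\{0,1\}^K\to[0,1].
\end{equation}
To turn divergences into distances we use a known refinement of Pinsker's inequality \citep[cf.][]{mcallester,gms}.

\begin{lemma}\label{lem:kl}
If $a,b\in[0,1]$ and $\kl(a,b)\le d<\infty$, then $|a-b|\le\sqrt{2a(1-a)d}+2d$.
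\end{lemma}
\begin{proof}
Assume $\Delta=|a-b|>0$. Since $s(1-s)$ is $1$-Lipschitz on $[0,1]$,
\[
d\ge\kl(a,b)=\int_a^b\frac{s-a}{s(1-s)}\,\mathrm{d}s\ge\frac{\Delta^2}{2\big(a(1-a)+\Delta\big)} .
\]
Solving for $\Delta$ gives $\Delta\le d+\sqrt{d^2+2a(1-a)d}\le\sqrt{2a(1-a)d}+2d$.
\end{proof}

\section{Algorithm}\label{sec:alg}

LCB-GAPTRON takes the set $\cC$, a cutoff parameter $\beta>0$, and a confidence parameter $\delta\in(0,1)$. Throughout, $\ell=\ln(3/\delta)$. The values chosen by \citet{source} are
\begin{equation}\label{eq:params}
\beta=18K^2\ell,\qquad \delta=\frac1{(1+\lambda K)T^2K}.
\end{equation}
Let $n_{t,j}(c)$ count the rounds before $t$ in which expert $j$ was paid $c$, and let $\ph_{t,j}(c)$ be the fraction of those rounds in which it was correct. Omitting $t$, $j$, and $c$, the confidence radius and the optimistic estimate are
\begin{equation}\label{eq:estimates}
r=\sqrt{\frac{2\ph(1-\ph)\ell}{n}}+\frac{3\ell}{n},
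\qquad
\cP=\ph+\sign\big(\ph-\half\big)\min\{\ph,\,1-\ph,\,r\},
\end{equation}
where $\sign(0)$ is either of $\pm1$. In words, $\ph$ is pushed away from $\half$ by $r$ and then clipped to $[0,1]$.

\begin{algorithm}[ht]
\caption{LCB-GAPTRON \citep{source}}\label{alg}
\begin{algorithmic}[1]
\STATE In rounds $t\le N$, pay every expert the $t$-th element of $\cC$ and predict in any way.
\FOR{$t=N+1,\dots,T$}
\STATE\label{line:pay} Pay $\bc_t\in\argmin_{\bc\in\cC^K}\big\{\Phi\big(\cP_{t,1}(c_1),\dots,\cP_{t,K}(c_K)\big)+\lambda|\bc|\big\}$ and receive the advice.
\STATE Let $q_j=\ph_{t,j}(c_{t,j})$, $n_j=n_{t,j}(c_{t,j})$, and $J=\big\{j:\min\{q_j,1-q_j\}<\min\{\beta/n_j,\half\}\big\}$.
\IF{$J\neq\emptyset$}
\STATE Predict $\sign(q_j-\half)Z_{t,j}$ for any $j\in J$.
\ELSE
\STATE Let $x_t=\sum_j w_jZ_{t,j}$, where $w_j=\half\ln\frac{q_j}{1-q_j}$.
\STATE Predict $-\sign(x_t)$ with probability $\half e^{-|x_t|}$, and $\sign(x_t)$ otherwise.
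\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Where the original has misprints, we follow its evident intent. Thus $p_j$ is the probability of being correct, the advice of round $s$ is scored against $y_s$, and the first $N$ rounds try each payment once, as the proof of its Lemma~4.1 requires. The printed pseudocode pays zero in those rounds; Appendix~\ref{app:printed} covers that reading too.

\section{Analysis}\label{sec:analysis}

We prove Theorem~\ref{th:intro} in five steps, of which Step~2 carries the main idea.

\medskip\noindent{\bf Step 1: Control the estimates in relative entropy.}
For $t>N$, let $\Lambda_t\in\cF_t$ be the event that
\[
\kl\big(\ph_{t,j}(c),p_j(c)\big)\le\frac{\ell}{n_{t,j}(c)}\qquad\text{for all $j\le K$ and $c\in\cC$.}
\]
We may regard the successive outcomes of each pair $(j,c)$ as an i.i.d.\ Bernoulli sequence drawn in advance. By~\eqref{eq:chernoff} and a union bound over the $KN$ pairs and the $T$ possible sample sizes,
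\begin{equation}\label{eq:fail}
\PP(\Lambda_t^c)\le 2KNTe^{-\ell}\le KNT\delta .
\end{equation}
In Steps 2--4 we fix $t>N$ and a history in $\Lambda_t$. We take $q_j$ and $n_j$ from Algorithm~\ref{alg} and put
\[
u_j=\cP_{t,j}(c_{t,j}),\qquad S_t=\sum_{j=1}^K\frac1{n_j}.
\]

\medskip\noindent{\bf Step 2: Compute the error in the estimated model and transfer it.}
The history determines the prediction rule of round $t$. Keep this rule fixed, and let $M(\bv)$ be the probability that it misses $y_t$ when the experts are independently correct with probabilities $v_1,\dots,v_K$. The actual conditional mistake probability is $M(\bp(\bc_t))$.

\begin{lemma}\label{lem:error}
$M(\bp(\bc_t))\le\frac34\Phi(\bq)+\big(3\ell+\frac32\beta\big)S_t$.
\end{lemma}
\begin{proof}
We first bound $M(\bq)$. Under $\bq$, the vote $\sign(q_j-\half)Z_{t,j}$ of an expert $j\in J$ is wrong with probability $\min\{q_j,1-q_j\}<\beta/n_j$. So if $J\ne\emptyset$, then $M(\bq)\le\beta S_t$.

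If $J=\emptyset$, the mistake probability given the advice is $\half e^{-y_tx_t}$ when $y_tx_t\ge0$, and it is $1-\half e^{y_tx_t}\le\half e^{-y_tx_t}$ otherwise. By independence and $1-z\le e^{-z}$,
\[
M(\bq)\le\frac12\prod_{j=1}^K\big(q_je^{-w_j}+(1-q_j)e^{w_j}\big)
=\frac12\prod_{j=1}^K\sqrt{1-4\big(q_j-\half\big)^2}\le\frac12\Phi(\bq).
\]
In both cases $M(\bq)\le\half\Phi(\bq)+\beta S_t$.

Now apply~\eqref{eq:dp}, taking $f$ to be the mistake probability given which experts are correct. On $\Lambda_t$ this gives $\kl\big(M(\bq),M(\bp(\bc_t))\big)\le\ell S_t$. By Lemma~\ref{lem:kl} and $\sqrt{2ab}\le a/2+b$,
\[
M(\bp(\bc_t))\le M(\bq)+\sqrt{2M(\bq)\,\ell S_t}+2\ell S_t\le\tfrac32M(\bq)+3\ell S_t .\qedhere
\]
\end{proof}

\medskip\noindent{\bf Step 3: Pass to the optimistic estimates.}
The gap between $\frac34$ and $1$ pays for replacing $\bq$ by $\bu$.

\begin{lemma}\label{lem:phi}
$\frac34\Phi(\bq)\le\Phi(\bu)+12\ell S_t$.
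\end{lemma}
\begin{proof}
We have $\sqrt{\Phi(\bv)}=e^{-\rho^2}$, where $\rho$ is the distance from $\bv$ to $(\half,\dots,\half)$. Since $2\rho e^{-\rho^2}\le1$, the function $\sqrt\Phi$ is $1$-Lipschitz. Using $\frac34(a+b)^2\le a^2+3b^2$, we get
\[
\tfrac34\Phi(\bq)\le\tfrac34\Big(\sqrt{\Phi(\bu)}+\|\bq-\bu\|\Big)^2\le\Phi(\bu)+3\|\bq-\bu\|^2 .
\]
With $z=\ell/n_j$, definition~\eqref{eq:estimates} gives $|q_j-u_j|\le\min\big\{\half,\sqrt{z/2}+3z\big\}\le2\sqrt z$; use the first term if $z\ge\frac1{16}$ and the second otherwise. Hence $\|\bq-\bu\|^2\le4\ell S_t$.
\end{proof}

\medskip\noindent{\bf Step 4: Use optimism.}
The payments were chosen to make the next inequality true.

\begin{lemma}\label{lem:opt}
$\Phi(\bu)+\lambda|\bc_t|\le\OPT_\cC$.
\end{lemma}
\begin{proof}
On $\Lambda_t$, Lemma~\ref{lem:kl} gives $|p-\ph|\le r$ for every pair $(j,c)$, and so
\[
\big|p-\half\big|\le\min\big\{\half,\ \big|\ph-\half\big|+r\big\}=\big|\cP-\half\big| .
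\]
Therefore the objective in line~\ref{line:pay} is at most $\Phi(\bp(\bc))+\lambda|\bc|$ at every $\bc\in\cC^K$. Its minimum value is $\Phi(\bu)+\lambda|\bc_t|$.
\end{proof}

\medskip\noindent{\bf Step 5: Sum over rounds.}
Adding the three lemmas and summing over $t$ gives the main result.

\begin{theorem}\label{th:main}
For arbitrary productivity functions, $\beta>0$, and $\delta\in(0,1)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:grid}
R_T(\cC)\le(1+\lambda K)N(1+KT^2\delta)+\big(15\ell+\tfrac32\beta\big)KN(1+\ln T).
\end{equation}
Suppose also that each $p_j$ is $L$-Lipschitz and that every point of $[0,1]$ is within $\varepsilon$ of $\cC$. Then $R_T\le R_T(\cC)+\varepsilon T\big(2L\sqrt K+\lambda K\big)$. In particular, with the parameters~\eqref{eq:params},
\begin{equation}\label{eq:main}
R_T\le\varepsilon T\big(2L\sqrt K+\lambda K\big)+N\big(\lambda K+44K^3\ell^2\big).
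\end{equation}
\end{theorem}
\begin{proof}
For $t>N$, Lemmas~\ref{lem:error}--\ref{lem:opt} show that on $\Lambda_t$,
\[
\PP(\yh_t\ne y_t\mid\cF_t)+\lambda|\bc_t|\le\OPT_\cC+\big(15\ell+\tfrac32\beta\big)S_t .
\]
The count of a pair $(j,c)$ grows by one each time the pair is used, so $\sum_{t=N+1}^TS_t\le KN(1+\ln T)$. The remaining rounds are those with $t\le N$ and those in which $\Lambda_t$ fails. Each costs at most $1+\lambda K$, and by~\eqref{eq:fail} their expected number is at most $N+KNT^2\delta$. This proves~\eqref{eq:grid}.

Since $\sqrt\Phi$ is $1$-Lipschitz and at most $1$, the function $\Phi$ is $2$-Lipschitz. Rounding an optimal $\bc$ to $\cC^K$ moves $\bp(\bc)$ by at most $L\varepsilon\sqrt K$ and $|\bc|$ by at most $\varepsilon K$. Thus $\OPT_\cC-\OPT\le\varepsilon(2L\sqrt K+\lambda K)$. Finally, under~\eqref{eq:params} we have $1+\ln T\le\ell$, so the right-hand side of~\eqref{eq:grid} is at most $N(2+\lambda K+42K^3\ell^2)$, and~\eqref{eq:main} follows.
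\end{proof}

Theorem~\ref{th:main} is at least as strong, term by term, as the explicit bound of \citet[Theorem~A.2]{source}. Their Theorem~4.7 is the big-$\cO$ summary of that bound (see Appendix~\ref{app:printed}). Inequality~\eqref{eq:grid} also gives their guarantee for a finite set of payments without a Lipschitz assumption.

\begin{proof}[Proof of Theorem~\ref{th:intro}]
Use the grid $\cC_N=\{0,\frac1N,\dots,\frac{N-1}N\}$, for which $\varepsilon=1/N$. With $A=KT(L+\lambda)$ and $B=K^3(\lambda+\ell^2)$, inequality~\eqref{eq:main} gives $R_T\le2A/N+44NB$. Take $N=\lceil\sqrt{A/B}\,\rceil$. If $A\ge B$, then
\[
R_T\le90\sqrt{AB}=90K^2\sqrt{T(L+\lambda)(\lambda+\ell^2)} .
\]
If $A<B$, then $N=1$ and nothing is paid, so $R_T\le T\le\sqrt{AB}/(L+\lambda)$. For fixed $L$ and $\lambda$ both bounds are $\cO(K^2\ell\sqrt T)$, and $\ell=\cO(\ln T)$ when $K\le T$. When $K>T$, we have trivially $R_T\le T(1+\lambda K)=\cO(K^2)$.
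\end{proof}

\section{Alternative Tunings}\label{sec:alt}

\citet{source} ask whether the factor $K^2$ can be improved, and they conjecture that the rate $\sqrt T$ is optimal. Our proof never needed $\beta$ to be large, so we may take $\beta=1$. The algorithm then follows a single expert only when some weight $w_j$ would be infinite. We may also hold back part of the slack in Step~3 and use it to make the discretization error quadratic. These two observations give the following result, proved in Appendix~\ref{app:alt}.

\begin{theorem}\label{th:alt}
Let each $p_j$ be $L$-Lipschitz. Run Algorithm~\ref{alg} with $\cC=\cC_N$, $\beta=1$, and $\delta$ as in~\eqref{eq:params}.
\begin{enumerate}
\item[(i)] The regret satisfies $R_T\le 2LT\sqrt K/N+NK(\lambda+19\ell^2)$.
\item[(ii)] If line~\ref{line:pay} uses $\frac78\Phi$ in place of $\Phi$, then $R_T\le 7L^2TK/N^2+NK(\lambda+31\ell^2)$.
\end{enumerate}
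For fixed $L$ and $\lambda$ and suitable $N$, the regret is $\cO\big(K^{3/4}\ell\sqrt T\big)$ in case (i) and $\cO\big(K\ell^{4/3}T^{1/3}\big)$ in case (ii).
\end{theorem}

So the rate $\sqrt T$ is not optimal for the regret~\eqref{eq:regret}. This does not conflict with lower bounds for Lipschitz bandits, because $\OPT$ is a surrogate benchmark. By the computation in Step~2, its term $\Phi$ is at least twice the error attainable with known accuracies.

\section{Future Work}

We have shown that the regret bound of LCB-GAPTRON follows from one change of measure and the usual optimism argument. We prove no lower bounds, and the best joint dependence of~\eqref{eq:regret} on $K$ and $T$ remains to be determined. We also leave untouched the computational cost of line~\ref{line:pay}. Finally, the transfer in Step~2 uses nothing about the form of the prediction rule, so it may be useful for multiclass or context-dependent experts.

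\appendix

\section{PROOF DETAILS}

The proofs of Theorems~\ref{th:intro} and~\ref{th:main} do not use this appendix.

\subsection{The Original Statement as Printed}\label{app:printed}

Theorem~4.7 of \citet{source} reads
\[
R_T=\cO\big(\varepsilon KT(4L+\lambda K)+N(\lambda+K^3\ell^2)\big),
\]
with $\ell$ abbreviated to $\ln(\lambda KT)$. It shows $N\lambda$ where their Theorem~A.2, like~\eqref{eq:main}, has $N\lambda K$. The two forms are equivalent whenever $\lambda=\cO(K^2)$, and in particular for fixed $\lambda$. For larger $\lambda$, the correct form depends on the initialization.

If the first $N$ rounds try every payment, the factor $K$ is necessary. Take $\cC=\cC_N$, $N=T\ge K^2$, and $p_j\equiv\half$. Then $R_T\ge\lambda K(T-1)/2-T$, while the displayed bound is $\cO(\lambda T)$ as $\lambda\to\infty$.

Suppose instead that the first $N$ rounds pay zero and that untried pairs have $\cP=1$, as in the printed pseudocode. Then our proof gives the displayed bound for every $\lambda$. Each initial round costs at most $1$. Define $\Lambda_t$ using the tried pairs only. Lemma~\ref{lem:opt} still holds, because $|\cP-\half|=\half$ for an untried pair. Hence, on $\Lambda_t$, a later round that uses an untried pair costs at most $1+\OPT_\cC$, and there are at most $KN$ such rounds. All other rounds are treated as before. The term $N\lambda K$ in~\eqref{eq:main} is therefore replaced by $NK$.

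\subsection{Proof of Theorem~\ref{th:alt}}\label{app:alt}

Let $\bc^\star$ attain $\OPT$, and round each coordinate \emph{down} to obtain $\widetilde{\bc}\in\cC_N^K$. Then $|\widetilde{\bc}|\le|\bc^\star|$ and $\|\bp(\widetilde{\bc})-\bp(\bc^\star)\|\le L\sqrt K/N$. Since $\Phi$ is $2$-Lipschitz, $\OPT_\cC-\OPT\le2L\sqrt K/N$. Part (i) now follows from~\eqref{eq:grid} with $\beta=1$.

For part (ii), the Lipschitz property of $\sqrt\Phi$ and the inequality $\frac78(a+b)^2\le a^2+7b^2$ give
\begin{equation}\label{eq:seven}
\tfrac78\Phi(\bv)\le\Phi(\bv')+7\|\bv-\bv'\|^2\qquad\text{for all }\bv,\bv' .
\end{equation}
Multiplying by $\frac67$ and using $\|\bq-\bu\|^2\le4\ell S_t$ from Step~3, we get $\frac34\Phi(\bq)\le\frac78\Phi(\bu)+24\ell S_t$. The argument of Step~4 applied to the new objective, followed by~\eqref{eq:seven}, gives on $\Lambda_t$
\[
\tfrac78\Phi(\bu)+\lambda|\bc_t|\le\tfrac78\Phi(\bp(\widetilde{\bc}))+\lambda|\widetilde{\bc}|\le\OPT+7L^2K/N^2 .
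\]
Steps 1 and 2 do not depend on how the payments are selected. So for $t>N$, on $\Lambda_t$,
\[
\PP(\yh_t\ne y_t\mid\cF_t)+\lambda|\bc_t|\le\OPT+7L^2K/N^2+\big(27\ell+\tfrac32\big)S_t ,
\]
and summing as in Step~5 proves (ii).

For the rates, take $N=\lceil m\rceil$, with $m=\sqrt T/(K^{1/4}\ell)$ in case (i) and $m=(T/\ell^2)^{1/3}$ in case (ii). If $m\ge1$, substitute $m\le N\le2m$. If $m<1$, nothing is paid and $R_T\le T$. In that case $T\le K^{1/4}\ell\sqrt T$ in (i) and $T\le\ell^{4/3}T^{1/3}$ in (ii). \qed

\end{document}
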